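# Exact Bayesian variable selection in non-linear mixed-effects models without identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional Bayesian theory for non-linear mixed-effects models has so far covered the marginal model, whose random effects enter linearly, and has left variable selection open. We study the model used in practice, whose random effects lie inside the non-linear function. This function need only be measurable, one observation per subject is allowed, and the parameters need not be identifiable. The prior is a spike-and-slab prior whose slab is a mixture of $g$-priors. For Gaussian covariates with unknown covariance and $s_0\log p=o(n)$, we first show that the posterior does not overfit, whatever the function. When a certain information matrix of fixed size is positive definite, the posterior recovers the regression matrix up to a linear map at the rate of linear regression. Under a rank condition it also selects exactly the relevant covariates, at a signal strength of optimal order. The constant is optimal for independent covariates when $\log p/\log n\to\infty$. Finally, for deterministic designs, we show that a continuous structural map with continuous inverse needs no stability assumption.

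## 1 Introduction

Spike-and-slab posteriors are well understood in sparse linear regression (Castillo et al., 2015), including linear mixed models (Jeong and Ghosal, 2021). Beyond linear models, selection consistency is usually proved by Laplace approximation, which needs a regular likelihood and restricts the number $s_0$ of relevant covariates. For generalized linear models, Lee et al. (2025) require $s_0^3\log p=o(n)$. Li and Lu (2026) reach $s_0^2\log p=o(n)$, with a concave log-likelihood and further growth conditions.

Naveau, Delattre and Sansonnet (2024) obtained posterior contraction rates for a sparse non-linear *marginal* mixed-effects model. In that model the random effects are added outside the non-linear function, so the response is Gaussian. They assume a Lipschitz function, a known residual variance and, to recover the coefficients, a stability estimate. They leave variable selection as an open problem.

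Applications in pharmacokinetics and plant breeding mostly use a different model, in which covariates and random effects both act on the individual parameters of a mechanistic curve. Several methods select covariates in this model (Naveau, Kon Kam King et al., 2024; Caillebotte et al., 2025; Martinelli et al., 2026), but we know of no high-dimensional consistency theorem for it. Its likelihood is intractable and not log-concave. Its parameters can also fail to be identifiable, because the curve has symmetries or because subjects have few observations (see Lavielle and Aarons, 2016). In that case there is no stability estimate, and no unique point around which to expand the likelihood.

We show that selection needs neither. For Gaussian covariates, one $q\times q$ matrix $J_0$ governs the problem, where $q$ is the number of individual parameters. In the simplest case, the covariates are independent with unit variance and $\log p/\log n\to\infty$. The posterior then finds the true support when every non-zero effect $\beta_{0j}\in\mathbb R^q$ lies above the threshold
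$$n\,\beta_{0j}^\top J_0\,\beta_{0j}=2\log p$$
by a fixed factor, and no procedure succeeds below it. The sparsity condition is $s_0\log p=o(n)$. Unlike the results for generalized linear models quoted above, this one relies on a Gaussian design. For deterministic designs we prove a contraction theorem in which the stability estimate is a conclusion rather than an assumption.

Our main tool replaces Laplace approximation. On a $\sigma$-field containing the relevant Bayes factors, the true distribution is bounded by a fixed power of $n$ times the prior predictive distribution, however large $s_0$ is. Rotational invariance was used to relate fixed and random coefficients in linear regression by Dicker and Erdogdu (2016), and invariance of Bayes factors was studied by Berger et al. (1998). Our tests follow the conditional randomization principle of Candès et al. (2018). Recovery up to a linear map is the viewpoint of Li (1991). The lower bound uses the information-density method of Scarlett and Cevher (2017), whose decoders know the observation law, the sparsity and the distribution of the coefficients.

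Section 2 presents the model, the prior and the assumptions. Section 3 states the results and gives examples, and Section 4 concludes. The theorems are proved in Section 5 and the lemmas in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|_F$ and $\|\cdot\|_{sp}$ for the Frobenius and spectral norms, $\rho_{\min}$ and $\rho_{\max}$ for extreme eigenvalues, and $\preceq$ for the Loewner order. The support $S_\beta$ of a matrix $\beta$ is the set of its non-zero rows. The vector $\mathbf 1\in\mathbb R^n$ has all entries equal to one. Constants $c,C>0$ do not depend on $n$ and may change between lines. Inequalities are asserted for $n$ large enough.

## 2 Model description

### 2.1 Non-linear mixed-effects model

For $1\le i\le n$ and $1\le j\le m_i$, with $1\le m_i\le n$, we observe covariates $V_i\in\mathbb R^p$ and
$$Y_{ij}=f(\varphi_i,t_{ij})+\sigma\varepsilon_{ij},\qquad \varphi_i=\mu+\beta^\top V_i+\xi_i\in\mathbb R^q. \tag{1}$$
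The variables $\xi_i\sim\mathcal N_q(0,\Gamma)$ and $\varepsilon_{ij}\sim\mathcal N(0,1)$ are independent of each other and of the covariates. The times $t_{ij}$ are deterministic, $q$ is fixed, and $f$ is a known Borel function. The unknowns are $\mu$, $\beta\in\mathbb R^{p\times q}$, $\Gamma$ and $\sigma$.

Let $V$ and $\Xi$ have rows $V_i^\top$ and $\xi_i^\top$. Let $\tilde V$ be $V$ with centred columns, and let $V_S$ consist of the columns indexed by $S$. The means $x_i=\mu+\beta^\top V_i$ are the rows of
$$M=\mathbf 1\mu^\top+V\beta=\mathbf 1\alpha^\top+\tilde V\beta,$$
which defines $\alpha$. With $f_i=(f(\cdot,t_{ij}))_j$, the likelihood is
$$L(M,\Gamma,\sigma)=\prod_{i=1}^n g_i(Y_i\mid x_i,\Gamma,\sigma),\qquad g_i(y\mid x,\Gamma,\sigma)=\int\mathcal N(y;f_i(\varphi),\sigma^2I)\,\mathcal N(\varphi;x,\Gamma)\,d\varphi .$$

### 2.2 Prior specification

Fix $a>0$. The support has prior $\pi(S)\propto p^{-(1+a)|S|}$ on the sets with $|S|\le n/2$ for which $\tilde V_S$ has full column rank. Given $S$, the rows of $\beta$ outside $S$ vanish and
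$$\operatorname{vec}(\beta_S)\mid G\sim\mathcal N\big(0,\;G\otimes n(\tilde V_S^\top\tilde V_S)^{-1}\big),\qquad G\sim\text{Wishart}_q(q+1,I_q).$$
This is a multivariate mixture of $g$-priors (see Liang et al., 2008). The density of $G$ is proportional to $e^{-\operatorname{Tr}G/2}$ on the positive definite matrices. Independently, $\alpha\sim\mathcal N(0,I_q)$, $\Gamma$ is inverse-Wishart and $\sigma^2$ is inverse-gamma, with fixed hyperparameters.

### 2.3 Assumptions

The data follow (1) with parameters $(\mu_0,\beta_0,\Gamma_0,\sigma_0)$. A subscript $0$ marks true values, so that $L_0=L(M_0,\Gamma_0,\sigma_0)$. Put $S_0=S_{\beta_0}$, $s_0=|S_0|$ and $\epsilon_n=\sqrt{s_0\log p/n}$. A constant $K\ge1$ is fixed. The parameters and the times may vary with $n$, and so may $f$ unless stated otherwise.

#### 2.3.1 Assumptions on the model structure

**Assumption 1.** We have $p\ge n$, $s_0\ge1$ and $\epsilon_n\to0$. Moreover $|\mu_0|\le K$ and $\|\beta_0\|_F\le K$, and $\sigma_0$ and the eigenvalues of $\Gamma_0$ lie in $[1/K,K]$.

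Define the score $u_i(y,x)=\nabla_x\log g_i(y\mid x,\Gamma_0,\sigma_0)$ and
$$J_0=\frac1n\sum_{i=1}^n\mathbb E_0\big[u_i(Y_i,x_{0i})\,u_i(Y_i,x_{0i})^\top\big].$$
This is the average information about $\mu$ when all other parameters are known. It exists for every Borel $f$ and satisfies $J_0\preceq\Gamma_0^{-1}$ (Lemma B2).

**Assumption 2.** $\rho_{\min}(J_0)\ge1/K$.

This assumption does not imply that $\beta$, $\Gamma$ or $\sigma$ is identifiable. Next, let $\Omega=\operatorname{Cov}(\beta_0^\top V_1)$, and let $\omega$ be its smallest *non-zero* eigenvalue.

**Assumption 3.** $s_0\log n=o(n\omega+\log p)$.

Under Assumption 1, this holds whenever $\omega$ is bounded away from zero. It allows some individual parameters to depend on no covariate.

#### 2.3.2 Assumption on the prior

**Assumption 4.** $p^a\ge n^\kappa$, for a sufficiently large constant $\kappa$ that depends only on $q$ and, in Theorem 4, on $\delta$.

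The choice $a=\kappa$ always works. If $\log p/\log n\to\infty$, every $a>0$ works.

#### 2.3.3 Assumption on the design

**Assumption 5.** The $V_i$ are i.i.d. $\mathcal N_p(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/K,K]$.

## 3 Posterior contraction and selection results

### 3.1 Support size control

The first result needs no condition on $f$.

**Theorem 1 (No overfitting).** *Under Assumptions 1, 4 and 5, there is a constant $C_1$ such that*
$$\mathbb E_0\,\Pi(|S|>C_1s_0\mid Y,V)\to0\qquad\text{and}\qquad\mathbb E_0\,\Pi(S\supsetneq S_0\mid Y,V)\to0 .$$

### 3.2 Posterior contraction rates

An affine symmetry of $f$ makes $\beta$ indistinguishable from $\beta A$ for some $q\times q$ matrix $A$. We therefore measure the error by
$$d(\beta)=\min_{A\in\mathbb R^{q\times q}}\|\Sigma^{1/2}(\beta A-\beta_0)\|_F .$$

**Theorem 2 (Recovery without identifiability).** *Under Assumptions 1, 2, 4 and 5, there is a constant $C_2$ such that $\mathbb E_0\,\Pi(d(\beta)>C_2\epsilon_n\mid Y,V)\to0$.*

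If the individual curve determines the individual parameters continuously, neither the matrix $A$ nor the Gaussian design is needed. Define
$$\mathcal D^2(M,\Gamma)=\frac1n\sum_i\min\big\{1,\;|x_i-x_{0i}|^2+\|\Gamma-\Gamma_0\|_F^2\big\}$$
and the truncated sparse singular value
$$\phi^2(s)=\inf\Big\{\frac1n\sum_i\min\big(1,|\nu+\gamma^\top V_i|^2\big):\ |\nu|^2+\|\gamma\|_F^2=1,\ |S_\gamma|\le s\Big\}.$$

**Theorem 3 (Deterministic design).** *Grant Assumptions 1 and 4, and let $\sigma_0$ be known. Let $V$ be deterministic, with $\tilde V_{S_0}$ of full rank and $\max_i|x_{0i}|\le K$. Suppose that all $f_i$ equal one fixed map $F$ that is a homeomorphism onto its image. Then $\mathbb E_0\,\Pi(\mathcal D>C_3\epsilon_n\mid Y,V)\to0$ for a constant $C_3$. In particular, with posterior probability tending to one,*
$$\|\Gamma-\Gamma_0\|_F\le C_3\epsilon_n,\qquad\min(1,\|\beta-\beta_0\|_F)\le\frac{C_3\epsilon_n}{\phi((C_1+1)s_0)} .$$

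For $q=1$, every continuous strictly monotone curve is covered, however flat or rough it is. In the marginal model, Theorem 4 of Naveau, Delattre and Sansonnet (2024) gives this rate when their stability assumption holds with exponent one.

### 3.3 Variable selection

The following is our main result. Write $\beta_{0j}\in\mathbb R^q$ for the $j$-th row of $\beta_0$.

**Theorem 4 (Exact selection).** *Fix $\delta\in(0,1]$ and grant Assumptions 1–5. If*
$$n\,\rho_{\min}(\Sigma)\,\min_{j\in S_0}\beta_{0j}^\top J_0\beta_{0j}\ \ge\ 2(1+\delta)(1+a)\log p, \tag{2}$$
*then $\mathbb E_0\,\Pi(S=S_0\mid Y,V)\to1$.*

**Theorem 5 (Lower bound).** *Fix $\delta\in(0,1)$ and grant Assumptions 1 and 5 with $\Sigma=I_p$. Suppose that, for some $j\in S_0$, the row $b=\beta_{0j}$ satisfies*
$$n\,b^\top J_0b\le2(1-\delta)\log p\qquad\text{and}\qquad n|b|^2=o(\log^2p).$$
*For $k\in\mathcal J=\{j\}\cup S_0^c$, let $\mathbb P_k$ and $S^{(k)}$ be the law and the support obtained by exchanging rows $j$ and $k$ of $\beta_0$. Then every estimator $\hat S$ satisfies*
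$$\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\mathbb P_k(\hat S=S^{(k)})\to0 .$$

Under Assumption 2, the second condition on $b$ follows from the first. So for $\Sigma=I_p$, condition (2) with $\delta=1$ and $a=\kappa$ is optimal up to a factor depending only on $q$. When $\log p/\log n\to\infty$, both $a$ and $\delta$ can be arbitrarily small, and the constant $2$ is exact. The posterior then matches an oracle that knows everything except the position of one covariate.

**Remark 1.** Assumption 2 is necessary for detecting all effects of order $\sqrt{\log p/n}$. Suppose $\Sigma=I_p$ and $e^\top J_0e\to0$ for unit vectors $e$. Add to $\beta_0$ a new row $b=Ce\sqrt{\log p/n}$. By Lemma B2, this changes $(e^\top J_0e)^{1/2}$ by $O(|b|)$. Theorem 5 then applies, however large $C$ is.

### 3.4 Examples

Suppose that all $f_i$ equal one fixed Borel map $F$. Call $e\ne0$ a *silent direction* if, for each real $h$, $F(\varphi+he)=F(\varphi)$ for almost every $\varphi$.

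**Proposition 1.** *Grant Assumptions 1 and 5. Assumption 2 holds, possibly with a larger $K$, if either (a) $F$ has no silent direction and $\rho_{\min}(\Omega)\ge1/K$, or (b) $F$ is injective.*

If $e$ is silent, adding $e$ to any row of $\beta_0$ leaves the law of the data unchanged. For $\rho_{\min}(\Omega)\ge1/K$ there is thus a dichotomy. Either $F$ has a silent direction and the support is not identifiable, or the posterior selects it under (2).

*Logistic growth observed once.* Let $f(\varphi,t)=\varphi_1/(1+e^{\varphi_2(t-\varphi_3)})$, with one observation per subject at a common time $t$. This function is not Lipschitz. It is invariant under
$$\varphi\mapsto\big(\varphi_1,\ h\varphi_2,\ t-(t-\varphi_3)/h\big),\qquad h\neq0,$$
so a continuum of parameters gives the same law. Yet it has no silent direction. Indeed, $\partial_ef=0$ at $\varphi_1=0$ forces $e_1=0$, and then $e_2(t-\varphi_3)-e_3\varphi_2\equiv0$ forces $e=0$.

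*First-order absorption.* Let $k_1=e^{\varphi_1}$, $k_2=e^{\varphi_2}$ and
$$f(\varphi,t)=e^{\varphi_3}\,k_1\,\frac{e^{-k_2t}-e^{-k_1t}}{k_1-k_2}.$$
The flip-flop symmetry $\varphi\mapsto(\varphi_2,\varphi_1,\varphi_3+\varphi_1-\varphi_2)$ prevents identifiability under every sampling schedule. For any $t>0$, however, the power series
$$\log f=\varphi_1+\varphi_3+\log t-t(k_1+k_2)/2+\cdots$$
shows that there is no silent direction.

## 4 Conclusion

In the full non-linear mixed-effects model, the posterior selects covariates at the optimal signal strength even when the population parameters cannot be estimated. The random effects supply the smoothness that the proofs need.

Theorems 1, 2 and 4 use Gaussian covariates and a rotation-invariant slab, and we do not claim them for discrete covariates or Laplace slabs. The exact constant is established only for independent covariates with $\log p/\log n\to\infty$. The cost of sampling from the posterior is not addressed.

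## 5 Proofs of main theorems

Put $\lambda=(1+a)\log p$. Let $E_S$ be the span of $\mathbf 1$ and the columns of $V_S$, with orthogonal projector $P_S$. Let $\Pi_S$ be the prior given $S$, and let $L_S=\int L\,d\Pi_S$. Under $\Pi_S$ we can write
$$M=\mathbf 1\alpha^\top+\sqrt n\,B_SZG^{1/2}, \tag{3}$$
where $B_S$ is any orthonormal basis of $E_S\cap\mathbf 1^\perp$ and $Z$ is a standard Gaussian $|S|\times q$ matrix. Hence $L_S$ depends on $V$ only through $P_S$. Let $\mathbb Q_S$ be the law of $(V,Y)$ when $V$ has its true law and $Y$ has conditional density $L_S$.

Under Assumption 5, write
$$R_S=V\beta_0-\mathbb E[V\beta_0\mid V_S]=V\gamma_S,$$
with $\gamma_S$ deterministic. The rows of $R_S$ are i.i.d. $\mathcal N(0,\Delta_S)$ and independent of $V_S$, where
$$e^\top\Delta_Se=\min\big\{|\Sigma^{1/2}(\beta_0e-v)|^2:\ S_v\subset S\big\}. \tag{4}$$
Put $d_S^2=\operatorname{Tr}\Delta_S\le K^3$.

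Let $\mathcal E$ be the event that, for all $S$ with $|S|\le s_0/\epsilon_n$,
$$\tfrac12\Sigma_{SS}\preceq n^{-1}\tilde V_S^\top\tilde V_S\preceq n^{-1}V_S^\top V_S\preceq2\Sigma_{SS}.$$
The singular values of a standard Gaussian $n\times s$ matrix are within $\sqrt s+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Centring replaces $n$ by $n-1$, and there are $e^{o(n)}$ sets $S$. So $\mathbb P_0(\mathcal E)\to1$. On $\mathcal E$, for a constant $K_1$,
$$\|M_0\|_F\le K_1\sqrt n,\qquad\|(I-P_T)M_0\|_F^2\le\|R_T\|_F^2\le2nd_T^2\quad(T\subset S_0). \tag{5}$$

### 5.1 Proof of Theorem 1

For $T\subset S_0$, let $\mathcal F_T$ be the $\sigma$-field generated by $Y$, $P_T$ and $(I-P_T)V$. If $S\supset T$, then $P_S$ is $\mathcal F_T$-measurable, and hence so is $L_S$. The following lemma is the main tool.

**Lemma 1.** *Grant Assumptions 1 and 5. There is a constant $C_q$, depending only on $q$, with the following properties.*

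*(i) On $\mathcal E$, $L_{S_0}\ge n^{-C_qs_0}L_0$ for every value of $Y$. This bound also holds in the setting of Theorem 3.*

*(ii) For every $T\subset S_0$ and every $\mathcal F_T$-measurable $W\ge0$,*
$$\mathbb E_0[\mathbb 1_{\mathcal E}W]\le n^{C_q\{1+|S_0\setminus T|+s_0\min(1,\,d_T^2/\omega)\}}\ \mathbb E_{\mathbb Q_{S_0}}[W].$$

Put $C_0=C_q+1+a$. By (i), on $\mathcal E$ and for every set $\mathcal A$ of parameters,
$$\Pi(\mathcal A\mid Y,V)\le p^{C_0s_0}\sum_Se^{-\lambda|S|}\int_{\mathcal A}\frac L{L_0}\,d\Pi_S. \tag{6}$$
Given $V$, the integral has expectation $\Pi_S(\mathcal A)$. Also $\sum_{|S|=s}e^{-\lambda s}\le p^{-as}$. The first assertion follows with $C_1=(C_0+1)/a$.

For $S\supsetneq S_0$, apply (ii) with $T=S_0$ and $W=L_S/L_{S_0}$. Here $d_T=0$ and $\mathbb E_{\mathbb Q_{S_0}}W=1$. Since $\Pi(S\mid Y,V)\le e^{-\lambda(|S|-s_0)}W$,
$$\mathbb E_0[\mathbb 1_{\mathcal E}\,\Pi(S\supsetneq S_0\mid Y,V)]\le n^{C_q}\sum_{l\ge1}p^{-al}.$$
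This tends to zero when $\kappa\ge C_q+1$. ∎

### 5.2 Proof of Theorem 2

**Lemma 2.** *Grant Assumptions 1, 2 and 5. Fix $\beta$, and let $\bar L$ be any conditional density of $Y$ that depends on $V$ only through $V\beta$. Then $\mathbb E_0(\bar L/L_0)^{1/2}\le\exp\{-cn\,d(\beta)^2\}$, with $c$ depending only on $q$ and $K$.*

Consider the sieve
$$\Theta_n=\{|S|\le C_1s_0,\ \|M\|_F\le n^3,\ \rho_{\min}(\Gamma)\ge n^{-2}\}.$$
Outside a set of $\Pi_S$-probability $e^{-n}$, the variables $|\alpha|^2$, $\|Z\|_F^2$, $\operatorname{Tr}G$ and $\operatorname{Tr}\Gamma^{-1}$ are all at most $n^2$, by chi-square tail bounds. By (3), (6) and Theorem 1, the posterior mass of $\Theta_n^c$ tends to zero.

On $\mathcal E$, parameters in $\Theta_n$ satisfy $\|\beta\|_F\le n^3$. For each $S$ with $|S|\le C_1s_0$, choose an $n^{-3}$-net inside
$$\{\beta:\ S_\beta\subset S,\ \|\beta\|_F\le n^3,\ d(\beta)>C_2\epsilon_n\}.$$
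These nets have at most $p^{Cs_0}$ points in total, with $C$ independent of $C_2$. If $\beta'$ is the net point of $\beta$, Lemma B1 gives, on $\mathcal E$ and in $\Theta_n$,
$$L(M,\Gamma,\sigma)\le C\,L\big(\mathbf 1\alpha^\top+\tilde V\beta',(1+1/n)\Gamma,\sigma\big).$$
Integrating the likelihood on the right against the prior of $(\alpha,\Gamma,\sigma)$ gives a density $\bar L_{\beta'}$ to which Lemma 2 applies. By (6), the posterior mass of $\Theta_n\cap\{d(\beta)>C_2\epsilon_n\}$ is at most $Cp^{C_0s_0}\sum_{\beta'}\bar L_{\beta'}/L_0$.

A probability is at most its square root, and the square root is subadditive. The expected mass on $\mathcal E$ is therefore at most $p^{Cs_0}\exp(-cC_2^2s_0\log p)$, which tends to zero for large $C_2$. ∎

### 5.3 Proof of Theorem 3

For $\theta=(x,\Gamma)$, let $h(\theta,\theta')$ be the $L^2$ distance between $g_1(\cdot\mid\theta,\sigma_0)^{1/2}$ and $g_1(\cdot\mid\theta',\sigma_0)^{1/2}$.

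**Lemma 3.** *Let $F$ be a homeomorphism onto its image, and let $\mathcal K$ be a compact set of pairs $(x,\Gamma)$ with $\Gamma$ positive definite. There is $c>0$ such that $h(\theta,\theta')\ge c\min(1,|\theta-\theta'|)$ for all $\theta$, all $\theta'\in\mathcal K$ and all $\sigma_0\in(0,K]$.*

Inequality (6), the bound on $|S|$ and the reduction to $\Theta_n$ used only Lemma 1(i), so they remain valid. The inverse-Wishart law has a polynomial upper tail. By (6), we may also impose $\rho_{\max}(\Gamma)\le p^{Cs_0}$ for a large $C$.

Support by support, cover the part of this sieve where $\mathcal D>C_3\epsilon_n$ by an $n^{-4}$-net of points $(M_1,\Gamma_1)$ belonging to it. At most $p^{Cs_0}$ points are needed, with $C$ independent of $C_3$. Put $\Gamma_1'=(1+\frac3{2n})\Gamma_1$. On the cell of $(M_1,\Gamma_1)$, Lemma B1 gives $L(M,\Gamma,\sigma_0)\le CL(M_1,\Gamma_1',\sigma_0)$. Moreover,
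$$\mathcal D(M_1,\Gamma_1')\ge C_3\epsilon_n-C/n\ge C_3\epsilon_n/2 .$$
The Hellinger affinity of one subject is $1-h^2/2$, so Lemma 3 yields
$$\mathbb E_0\big(L(M_1,\Gamma_1',\sigma_0)/L_0\big)^{1/2}\le\exp(-cC_3^2n\epsilon_n^2).$$
We conclude as in Section 5.2. The bound on $\beta$ follows from $\min(1,vw)\ge\min(1,v)\min(1,w)$ for $v,w\ge0$. ∎

### 5.4 Proof of Theorem 4

When only the covariates in $T\subset S_0$ are kept, the omitted effects are absorbed into the random effects. These become $H_T=R_T+\Xi$, with row covariance $\Gamma_T=\Gamma_0+\Delta_T$. The next lemma finds a subspace of bounded dimension that captures what the data reveal about $H_T$.

**Lemma 4.** *Grant Assumptions 1, 2 and 5, and fix $\eta\in(0,1)$ and $C_4>0$. There is a constant $r$ and, for each $T\subset S_0$ with $d_T\le C_4\epsilon_n$, a subspace $\mathcal L_T\subset E_T^\perp$ of dimension at most $r$, determined by $(Y,P_T)$, with the following property. On an event $\mathcal G$ with $\mathbb P_0(\mathcal G)\to1$, for all such $T$ and all $e\in\mathbb R^q$,*
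$$|P_{\mathcal L_T}H_T\Gamma_T^{-1}e|^2\ge(1-\eta)\,n\,e^\top J_0e,$$
*where $P_{\mathcal L_T}$ is the orthogonal projector onto $\mathcal L_T$.*

**Reduction.** We have $d_S\le d(\beta)$ when $S_\beta\subset S$. By Theorems 1 and 2, it suffices to bound the posterior mass of
$$\mathcal S=\{S:\ S\not\supset S_0,\ |S|\le C_1s_0,\ d_S\le C_2\epsilon_n\}.$$
For $S\in\mathcal S$, put $T=S\cap S_0$, $k=|S_0\setminus S|\ge1$ and $l=|S\setminus S_0|$. Let $N=\sum_{j\in S_0\setminus S}\beta_{0j}\beta_{0j}^\top$. By (4), whenever $T\subset S'\subset S$,
$$\rho_{\min}(\Sigma)N\preceq\Delta_S\preceq\Delta_{S'}\preceq\Delta_T\preceq KN .$$
Thus $d_T\le KC_2\epsilon_n$. By (2) and Assumption 2,
$$\mathcal I_{S'}:=\frac n2\operatorname{Tr}(J_0\Delta_{S'})\ge\max\Big\{(1+\delta)\lambda k,\ \frac{nd_T^2}{2K^3}\Big\}. \tag{7}$$
Also $\mathcal I_{S'}\le Cn$. We apply Lemma 4 with $\eta=\delta/16$ and $C_4=KC_2$.

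**Cores.** A union bound over the $p^l$ sets of spurious covariates would lose the constant. We therefore attach to $S$ a *core* $S^*$ that takes far fewer values.

Start from $S^*=T$. While some row $j\in S$ of $\Sigma\gamma_{S^*}$ has norm above $n^{-3}$, add the smallest such $j$ to $S^*$. The rows of $\Sigma\gamma_{S^*}$ indexed by $S^*$ vanish, so this procedure stops.

Since $\|\Sigma\gamma_{S^*}\|_F^2\le K^4$, at each step at most $n^7$ of the $p$ rows have norm above $n^{-3}$. Hence, for a given $T$, at most $n^{7l^*}$ cores satisfy $|S^*\setminus T|=l^*$.

At the end, $\gamma_{S^*}-\gamma_S$ is supported on $S$, where it equals $\Sigma_{SS}^{-1}(\Sigma\gamma_{S^*})_S$. Therefore
$$\|\Sigma^{1/2}(\gamma_{S^*}-\gamma_S)\|_F^2\le K|S|n^{-6}\le n^{-4}. \tag{8}$$

**Construction of the test.** Write $\Delta=\Delta_{S^*}$, $\mathcal I=\mathcal I_{S^*}$ and $D=(\Delta+n^{-1}I_q)^{-1/2}$. Let $\psi_{S^*}$ be the indicator of
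$$\|P_{\mathcal L_T}R_{S^*}D\|_F\ \ge\ \sqrt{2(1-2\eta)\mathcal I}-\sqrt{rq}-\sqrt{18(k+l^*)\log n}.$$
It is $\mathcal F_T$-measurable, because $P_{\mathcal L_T}R_{S^*}=P_{\mathcal L_T}(I-P_T)V\gamma_{S^*}$. We use the following tail bound: a centred Gaussian vector in $\mathbb R^m$ with covariance $\preceq I$ has norm above $\sqrt m+x$ with probability at most $e^{-x^2/2}$.

**The test under $\mathbb P_0$.** The pair $(R_{S^*},H_T)$ is Gaussian and independent of $V_T$, and its rows have cross-covariance $\Delta$. Gaussian regression gives
$$R_{S^*}=H_T\Gamma_T^{-1}\Delta+R',$$
where $R'$ has i.i.d. centred Gaussian rows with covariance $\preceq\Delta$ and is independent of $(V_T,H_T,\varepsilon)$. These last variables determine $Y$ and $\mathcal L_T$. Hence $\|P_{\mathcal L_T}R'D\|_F$ obeys the tail bound with $m=rq$.

On $\mathcal G$, since $\Delta D^2\Delta\succeq\Delta-n^{-1}I_q$ and $\mathcal I\ge\lambda\to\infty$,
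$$\|P_{\mathcal L_T}H_T\Gamma_T^{-1}\Delta D\|_F^2\ge(1-\eta)(2\mathcal I-\operatorname{Tr}J_0)\ge2(1-2\eta)\mathcal I .$$
So $\mathbb P_0(\mathcal G\cap\{\psi_{S^*}=0\})\le n^{-9(k+l^*)}$. Summing over $T$ and over the cores,
$$\mathbb P_0(\psi_{S^*}=0\text{ for some }S\in\mathcal S)\le\mathbb P_0(\mathcal G^c)+\sum_{k\ge1,\;l^*\ge0}n^{k+7l^*-9(k+l^*)}\to0. \tag{9}$$

**The test under $\mathbb Q_S$.** Now $R_S$ is independent of $(V_S,Y)$, and $\Delta_S\preceq\Delta$. So $\|P_{\mathcal L_T}R_SD\|_F$ obeys the tail bound with $m=rq$. By (8) and $\|D\|_{sp}\le\sqrt n$, we have $\|(R_{S^*}-R_S)D\|_F\le1$ except with probability $e^{-n^2}$. Consequently,
$$\mathbb Q_S(\psi_{S^*}=1)\le\exp\Big\{-\tfrac12\Big(\sqrt{2(1-2\eta)\mathcal I}-\sqrt{20(k+l)\log n}\Big)_+^2\Big\}+e^{-n^2}.$$
Using $(v-w)_+^2\ge(1-\eta)v^2-w^2/\eta$ and $\mathcal I\le Cn$, we get
$$\mathbb Q_S(\psi_{S^*}=1)\le2\,n^{10(k+l)/\eta}\,e^{-(1-3\eta)\mathcal I}. \tag{10}$$

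**Summation.** Apply Lemma 1(ii) to $W=\psi_{S^*}L_S/L_{S_0}$, whose $\mathbb Q_{S_0}$-expectation is $\mathbb Q_S(\psi_{S^*}=1)$. By Assumption 3 and (7), uniformly in $S$,
$$C_qs_0\log n\cdot\min(1,d_T^2/\omega)=o(nd_T^2+\log p)\le\eta\,\mathcal I .$$
With (10), this gives
$$\mathbb E_0[\mathbb 1_{\mathcal E}\,\psi_{S^*}\,\Pi(S\mid Y,V)]\le2\,e^{\lambda(k-l)}\,n^{2C_qk+10(k+l)/\eta}\,e^{-(1-4\eta)\mathcal I}.$$
By (7), $(1-4\eta)\mathcal I\ge(1+\delta/2)\lambda k$. At most $n^kp^l$ sets $S$ have given values of $k$ and $l$. With $C_5=1+2C_q+160/\delta$, the sum over $\mathcal S$ is at most
$$2\sum_{k\ge1,\;l\ge0}\big(n^{C_5}p^{-\delta(1+a)/2}\big)^k\big(n^{C_5}p^{-a}\big)^l .$$
For $\kappa\ge2(C_5+1)/\delta$, both ratios are at most $1/n$, so the sum tends to zero. Together with (9), this proves the theorem. ∎

### 5.5 Proof of Theorem 5

Omit $(\Gamma_0,\sigma_0)$ from the notation, and let $\nu$ be the standard normal law. Put $z_i=x_{0i}-bV_{ij}$ and $\bar g_i(y)=\int g_i(y\mid z_i+bv)\,\nu(dv)$. Let $\mathbb P_*$ be the law under which $Y$ has conditional density $\prod_i\bar g_i$ given $V$. Then
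$$\Lambda_k=\frac{d\mathbb P_k}{d\mathbb P_*}=\prod_i\Lambda_{ki},\qquad\Lambda_{ki}=\frac{g_i(Y_i\mid z_i+bV_{ik})}{\bar g_i(Y_i)}.$$

The logarithmic Sobolev inequality (Gross, 1975) states that, for smooth positive $g$,
$$\int g\log\frac g{\int g\,d\nu}\,d\nu\le\frac12\int\frac{g'^2}g\,d\nu .$$
Apply it to $v\mapsto g_i(y\mid z_i+bv)$, integrate over $y$ and $z_i$, and sum over $i$. This gives
$$\mathbb E_k\log\Lambda_k\le\tfrac n2\,b^\top J_0b\le(1-\delta)\log p .$$

Since $x\log^2x\le(x-1)^2$, we have $\mathbb E_k\log^2\Lambda_{ki}\le\mathbb E_*(\Lambda_{ki}-1)^2$. By data processing, this is at most the $\chi^2$ divergence between the law of $(V_{ik},\,bV_{ik}+\xi_i)$ and the product of its marginals, which equals $b^\top\Gamma_0^{-1}b$. So $\operatorname{Var}_k\log\Lambda_k=o(\log^2p)$, and $\mathbb P_k(\Lambda_k>p^{1-\delta/2})\to0$ uniformly in $k$.

The events $\{\hat S=S^{(k)}\}$ are disjoint and $|\mathcal J|\ge p/2$. Hence
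$$\frac1{|\mathcal J|}\sum_k\mathbb P_k(\hat S=S^{(k)})\le o(1)+\frac{p^{1-\delta/2}}{|\mathcal J|}\sum_k\mathbb P_*(\hat S=S^{(k)})\to0.\qquad∎$$

## References

- Berger, J. O., Pericchi, L. R. and Varshavsky, J. A. (1998). Bayes factors and marginal distributions in invariant situations. *Sankhyā A* 60.
- Caillebotte, A., Kuhn, E. and Lemler, S. (2025). Estimation and variable selection in high dimension in nonlinear mixed-effects models. arXiv:2503.20401.
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.
- Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
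- Dicker, L. H. and Erdogdu, M. A. (2016). Maximum likelihood for variance estimation in high-dimensional linear models. *AISTATS*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. *Electron. J. Stat.* 15.
- Lavielle, M. and Aarons, L. (2016). What do we mean by identifiability in mixed effects models? *J. Pharmacokinet. Pharmacodyn.* 43.
- Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
- Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
- Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.
- Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* 103.
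- Martinelli, J., Rebai, I., Haas, D. W. and Bertrand, J. (2026). Joint Bayesian inference of genetic effect sizes and PK parameters in nonlinear mixed-effects models. arXiv:2604.14364.
- Naveau, M., Delattre, M. and Sansonnet, L. (2024). Posterior contraction rates in a sparse non-linear mixed-effects model. arXiv:2405.01206.
- Naveau, M., Kon Kam King, G., Rincent, R., Sansonnet, L. and Delattre, M. (2024). Bayesian high-dimensional covariate selection in non-linear mixed-effects models using the SAEM algorithm. *Stat. Comput.* 34.
- Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory* 63.
- Sibson, R. (1969). Information radius. *Z. Wahrsch. Verw. Gebiete* 14.

## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 1

Let $s=|T|$ and $k=s_0-s$. Choose $B_{S_0}$ in (3) so that its first $s$ columns span $E_T\cap\mathbf 1^\perp$. Write
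$$M_0=\mathbf 1\alpha_0^\top+\sqrt n\,B_{S_0}X .$$
Since $\|M_0\|_F\le C\sqrt n$, both $|\alpha_0|$ and $\|X\|_F$ are bounded. In this proof, every exponent $C'$ depends only on $q$. Other constants are absorbed by taking $n$ large.

The conditions
$$|\alpha-\alpha_0|\le\tfrac1n,\qquad(1+\tfrac1n)\Gamma_0\preceq\Gamma\preceq(1+\tfrac2n)\Gamma_0,\qquad\sigma_0\le\sigma\le(1+n^{-2})\sigma_0 \tag{11}$$
have prior probability at least $n^{-C'}$.

**Part (i).** Restrict to $I\preceq G\preceq2I$, and integrate the density of $ZG^{1/2}$ over the cube of side $n^{-2}$ centred at $X$. This gives
$$\Pi_{S_0}(\|ZG^{1/2}-X\|_F\le1/n)\ge n^{-3qs_0}. \tag{12}$$
Under (11) and the event in (12), $\|M-M_0\|_F^2\le2/n$, so Lemma B1 gives $L\ge cL_0$. This proves (i). The argument used only the rank of $\tilde V_{S_0}$ and the bound on $\|M_0\|_F$, so it also covers the setting of Theorem 3.

**Averaging over rotations.** Let $\mathcal O_T$ be the group of orthogonal maps of $\mathbb R^n$ that fix $\mathbf 1$ and every vector of $E_T^\perp$. Given $V$, let $O$ be Haar distributed on $\mathcal O_T$. We claim that $OV$ has the law of $V$.

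To see this, let $O'$ be an independent Haar orthogonal map fixing $\mathbf 1$, so that $O'V$ has the law of $V$. The group attached to $O'V$ is $O'\mathcal O_TO'^\top$. Randomizing $O'V$ therefore produces $O'OV$. Given $(V,O)$, the product $O'O$ is again Haar distributed, which proves the claim.

Replacing $V$ by $OV$ leaves $P_T$, $(I-P_T)V$ and $\mathcal E$ unchanged, and turns $M_0$ into $OM_0$. Hence
$$\mathbb E_0[\mathbb 1_{\mathcal E}W]=\mathbb E\Big[\mathbb 1_{\mathcal E}\int W\,\bar L_0\,dy\Big],\qquad\bar L_0=\int_{\mathcal O_T}L(OM_0,\Gamma_0,\sigma_0)\,dO .$$

The prior law (3) of $M$ is also invariant under $\mathcal O_T$, so $L_{S_0}=\iint L(OM,\Gamma,\sigma)\,dO\,d\Pi_{S_0}$. Let $\mathcal A$ be the event that
$$\|ZG^{1/2}-\operatorname{diag}(O_1,I_k)X\|_F\le1/n\quad\text{for some orthogonal }s\times s\text{ matrix }O_1 .$$
Under (11) and $\mathcal A$, Lemma B1 and the invariance of Haar measure show that the inner integral is at least $c\bar L_0$. Thus
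$$L_{S_0}\ge n^{-C'}\,\Pi_{S_0}(\mathcal A)\,\bar L_0 ,$$
and it remains to bound $\Pi_{S_0}(\mathcal A)$ from below.

**Prior mass near the orbit.** If $s<q$, then $s_0\le q+k$. If $d_T^2>\omega/8$, then $s_0\le8s_0\min(1,d_T^2/\omega)$. In both cases (12) suffices. So assume $s\ge q$ and $d_T^2\le\omega/8$.

Split $X$ into its first $s$ rows $X_1$ and its last $k$ rows $X_2$, and split $Z$ likewise. Put $H=X_1^\top X_1$. On $\mathcal E$,
$$\Omega/2\preceq H+X_2^\top X_2\preceq2\Omega,\qquad\|X_2\|_F^2\le2d_T^2\le\omega/4 .$$
So $H$ and $X_2$ vanish on $\ker\Omega$, and $H\succeq(\omega/4)I$ on the range of $\Omega$. It follows that $X_2=NH^{1/2}$ for a matrix $N$ with $\|N\|_F^2\le8d_T^2/\omega\le1$.

Write $X_1=Q_1H^{1/2}$ and $Z_1=QD$, where $Q_1$ and $Q$ have orthonormal columns and $D$ is upper triangular with positive diagonal. Consider the three independent events
$$H/s\preceq G\preceq H/s+n^{-8}I,\qquad\|D-\sqrt s\,I\|_F\le n^{-2},\qquad\|Z_2-\sqrt s\,N\|_F\le n^{-2}.$$
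By operator monotonicity of the square root, the first implies $\|G^{1/2}-(H/s)^{1/2}\|_{sp}\le n^{-4}$. Together they imply
$$\|Z_1G^{1/2}-QH^{1/2}\|_F+\|Z_2G^{1/2}-X_2\|_F\le Cn^{-2}.$$
Since $Q=O_1Q_1$ for some orthogonal $O_1$, the event $\mathcal A$ then holds. We bound the three probabilities in turn.

- The first is at least $n^{-C'}$, because the density of $G$ is bounded below on bounded sets of positive definite matrices.
- For the second, Bartlett's decomposition shows that the entries of $D$ are independent, standard normal above the diagonal, with $D_{jj}\sim\chi_{s-j+1}$. By Stirling's formula, these $\chi$ densities are bounded below on $[\sqrt s,\sqrt s+1]$, uniformly in $s\ge q$. The probability is thus at least $n^{-C'}$.
- For the third, translating a symmetric set by $v$ multiplies its standard Gaussian measure by at least $e^{-|v|^2/2}$. The probability is thus at least $n^{-4qk}e^{-4sd_T^2/\omega}$.

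Multiplying these bounds proves (ii). ∎

### A.2 Proof of Lemma 2

Write $x_{0i}=z_i+w_i$ with $z_i=\mathbb E[x_{0i}\mid\beta^\top V_i]$. Then $w_i\sim\mathcal N(0,\Delta)$ is independent of $\beta^\top V_i$, and $\operatorname{Tr}\Delta=d^2$, where $d=d(\beta)\le K^{3/2}$.

Let $r_i(x)=g_i(\cdot\mid x,\Gamma_0,\sigma_0)^{1/2}$, a unit vector of $L^2(dy)$. Put
$$\bar r_i=\mathbb E[r_i(x_{0i})\mid\beta^\top V_i],\qquad v_i=\mathbb E\|r_i(x_{0i})-\bar r_i\|^2,\qquad v=\frac1n\sum_iv_i .$$
Condition on $V\beta$ and apply the Cauchy–Schwarz inequality in $y$, as in the identity of Sibson (1969):
$$\mathbb E_0(\bar L/L_0)^{1/2}=\mathbb E\int\bar L^{1/2}\prod_i\bar r_i\,dy\le\prod_i\mathbb E\|\bar r_i\|\le\prod_i(1-v_i)^{1/2}\le e^{-nv/2}.$$

It remains to prove that $v\ge cd^2$. Let $w_i'$ be independent copies of the $w_i$, and put
$$\Phi(t)=\big(r_i(z_i+w_i\cos t+w_i'\sin t)\big)_{i\le n},\qquad\|\Phi\|_*^2=\frac1n\sum_i\mathbb E\|\Phi_i\|^2 .$$
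Every $\Phi(t)$ is at distance $\sqrt v$ from $(\bar r_i)_i$. By Assumption 2,
$$\|\Phi'(0)\|_*^2=\tfrac14\operatorname{Tr}(J_0\Delta)\ge\frac{d^2}{4K}.$$
By Lemma B2, $\|\Phi''(t)\|_*\le C(d^2+d)\le Cd$. Taylor's formula gives
$$2\sqrt v\ge\|\Phi(t)-\Phi(0)\|_*\ge\frac{td}{2\sqrt K}-Ct^2d .$$
Taking for $t$ a small positive constant finishes the proof. ∎

### A.3 Proof of Lemma 3

Suppose the lemma is false. Then there are $\theta_k$, $\theta_k'\in\mathcal K$ and noise levels at most $K$ with
$$h(\theta_k,\theta_k')<k^{-1}\min(1,|\theta_k-\theta_k'|).$$
Along a subsequence, $\theta_k'\to\theta_*\in\mathcal K$. For each $w$, the function $\chi_w(\theta)=\int e^{\mathrm iw^\top F(\varphi)}\mathcal N(\varphi;\theta)\,d\varphi$ is smooth. Dividing the characteristic function of $Y_1$ by that of the noise gives
$$|\chi_w(\theta)-\chi_w(\theta')|\le2e^{K^2|w|^2/2}\,h(\theta,\theta'). \tag{13}$$
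Hence $\chi_w(\theta_k)\to\chi_w(\theta_*)$ for all $w$. By Lévy's theorem and the continuity of $F^{-1}$ on the image of $F$, the laws $\mathcal N(\theta_k)$ converge weakly to $\mathcal N(\theta_*)$. So $\theta_k\to\theta_*$.

Along a further subsequence, $(\theta_k-\theta_k')/|\theta_k-\theta_k'|$ tends to a unit vector $e$. By (13), $\partial_e\chi_w(\theta_*)=0$ for all $w$. The finite signed measure $\partial_e\mathcal N(\varphi;\theta_*)\,d\varphi$ therefore has image zero under $F$. Since $F$ is a homeomorphism onto its image, the measure itself vanishes. Its first two moments give $e=0$, a contradiction. ∎

### A.4 Proof of Lemma 4

Let $\delta_1\in(0,1)$ be a constant, chosen below. All maximizers and nets are selected measurably.

**Step 1: rough recovery of the means.** Let $\hat M_T$ maximize $L(M,\Gamma_0,\sigma_0)$ over the matrices with columns in $E_T$ and $\|M\|_F\le K_1\sqrt n$. It is a function of $(Y,P_T)$. On $\mathcal E$, each competitor has the form $\mathbf 1\alpha^\top+\tilde V\beta$ with $S_\beta\subset S_0$ and $|\alpha|+\|\beta\|_F\le C$.

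Cover the pairs $(\alpha,\beta)$ of this kind with $d(\beta)\ge\delta_1$ by an internal $n^{-3}$-net, of size $n^{Cs_0}=e^{o(n)}$. Lemmas B1 and 2 and Markov's inequality show that, with probability tending to one, all such pairs satisfy $L/L_0\le e^{-cn\delta_1^2}$.

On the other hand, $P_TM_0$ is a competitor. Data processing for the $\chi^2$ divergence and (5) give, on $\mathcal E$,
$$\mathbb E_0\Big[\frac{L_0}{L(P_TM_0,\Gamma_0,\sigma_0)}\ \Big|\ V\Big]\le\exp\|(I-P_T)M_0\Gamma_0^{-1/2}\|_F^2=e^{o(n)}.$$
There are at most $2^{s_0}=e^{o(n)}$ sets $T$. So with probability tending to one, $L(P_TM_0,\Gamma_0,\sigma_0)/L_0>e^{-cn\delta_1^2}$ for all of them. The coefficient matrix $\hat\beta$ of every $\hat M_T$ then satisfies $d(\hat\beta)<\delta_1$.

Let $\mathcal M_T$ be the space of $n\times q$ matrices whose columns lie in the span of $\mathbf 1$ and the columns of $\hat M_T$. Its dimension is at most $q(q+1)$. By the definitions of $d$ and $\mathcal E$, it lies within $2\delta_1\sqrt n$ of $M_0$. Let $\mathcal N_T$ be a $\delta_1\sqrt n$-net of its ball of radius $K_1\sqrt n$, with cardinality bounded by a constant. Then some $M'\in\mathcal N_T$ satisfies $\|M'-M_0\|_F\le3\delta_1\sqrt n$.

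**Step 2: recovery of the scores.** Let $[\cdot]_\tau$ be the projection onto the ball of radius $\tau$ in $\mathbb R^q$. For $M'$ with rows $x_i'$, let $\hat U(M')$ have rows $[u_i(Y_i,x_i')]_\tau$. Define $\mathcal L_T$ as the span of the columns of all matrices $(I-P_T)\hat U(M')$ with $M'\in\mathcal N_T$. It is determined by $(Y,P_T)$ and has bounded dimension.

Let $U$ have rows $U_i=u_i(Y_i,x_{0i})$, and put $\Lambda_i=\sup_{|h|\le1}\|\nabla_xu_i(Y_i,x_{0i}+h)\|_{sp}$. For any $\Lambda>0$,
$$\big|[u_i(Y_i,x_i')]_\tau-U_i\big|\le|U_i|\,\mathbb 1_{|U_i|>\tau}+2\tau\,\mathbb 1_{\Lambda_i>\Lambda}+(\Lambda+2\tau)|x_i'-x_{0i}| .$$
Take the matrix $M'$ of Step 1 and write $\hat U=\hat U(M')$. By Lemma B2 and Chebyshev's inequality, uniformly in $T$,
$$n^{-1/2}\|\hat U-U\|_F\le C/\tau+C\tau/\Lambda+3(\Lambda+2\tau)\delta_1+o_P(1).$$
Given $\zeta>0$, choose $\tau$, then $\Lambda$, then $\delta_1$, so that this is at most $\zeta$ with probability tending to one.

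**Step 3: conclusion.** Since $U_i=\mathbb E_0[\Gamma_0^{-1}\xi_i\mid Y_i,V_i]$, Chebyshev's inequality gives
$$n^{-1}U^\top U=J_0+o_P(1),\qquad n^{-1}U^\top\Xi\,\Gamma_0^{-1}=J_0+o_P(1).$$
Put $\tilde H=(I-P_T)H_T\Gamma_T^{-1}$. We have $(I-P_T)H_T=(I-P_T)M_0+\Xi-P_T\Xi$ and $\|P_T\Xi\|_F^2\le\|P_{S_0}\Xi\|_F^2=O_P(s_0)$. With (5) and $d_T\le C_4\epsilon_n$, this gives $\|\tilde H-\Xi\Gamma_0^{-1}\|_F=o_P(\sqrt n)$, uniformly in $T$.

For a unit vector $e$, the vector $(I-P_T)\hat Ue$ lies in $\mathcal L_T$ and has norm at most $|\hat Ue|$. So with probability tending to one, for all $T$ and $e$,
$$|P_{\mathcal L_T}H_T\Gamma_T^{-1}e|=|P_{\mathcal L_T}\tilde He|\ge\frac{\langle\hat Ue,\tilde He\rangle}{|\hat Ue|}\ge\sqrt n\,\frac{e^\top J_0e-C\zeta}{(e^\top J_0e)^{1/2}+2\zeta}.$$
Since $1/K\le e^\top J_0e\le K$, a small enough $\zeta$ gives the result. ∎

### A.5 Proof of Proposition 1

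With $Z\sim\mathcal N(0,I_q)$ and $\partial_e$ the derivative in $x$ along $e$,
$$e^\top J_0e=\mathbb E\int\frac{(\partial_eg_1)^2}{g_1}\big(y\mid\mu_0+\Omega^{1/2}Z,\Gamma_0,\sigma_0\big)\,dy .$$
By Fatou's lemma, this is lower semicontinuous in $(e,\mu_0,\Omega,\Gamma_0,\sigma_0)$. For unit $e$, these arguments range over a compact set, so it suffices to prove positivity.

Suppose the expression vanishes. Taking Fourier transforms in $y$ shows that, for almost every $Z$ and with $x=\mu_0+\Omega^{1/2}Z$,
$$\int e^{\mathrm iw^\top F(\varphi)}\,\partial_e\mathcal N(\varphi;x,\Gamma_0)\,d\varphi=0\quad\text{for all }w. \tag{14}$$

In case (a), (14) holds for every $x$ by continuity. The Gaussian convolution of $e^{\mathrm iw^\top F}$ is then constant along $e$. Gaussian convolution is injective on $L^\infty$, so for each $h$ we have $e^{\mathrm iw^\top F(\cdot+he)}=e^{\mathrm iw^\top F}$ almost everywhere. Letting $w$ range over the rational vectors shows that $e$ is silent, a contradiction.

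In case (b), the injective Borel map $F$ sends Borel sets to Borel sets. So (14) forces $\partial_e\mathcal N(\cdot\,;x,\Gamma_0)=0$, and hence $e=0$. ∎

## Appendix B. Useful lemmas

**Lemma B1.** *If $(1+1/n)\Gamma\preceq\Gamma'\preceq(1+2/n)\Gamma$ and $\sigma\le\sigma'\le(1+n^{-2})\sigma$, then for every value of $Y$,*
$$L(M,\Gamma,\sigma)\le\exp\Big\{q+1+\frac n2\|(M-M')\Gamma^{-1/2}\|_F^2\Big\}\,L(M',\Gamma',\sigma').$$

*Proof.* We compare the integrands. The normalizing constants contribute $(\det\Gamma'/\det\Gamma)^{n/2}\le e^q$ and $(\sigma'/\sigma)^{\sum_im_i}\le e$. Replacing $\sigma$ by $\sigma'$ only increases the exponential factor of the noise density. Finally, $|v+w|^2\le(1+1/n)|v|^2+(1+n)|w|^2$ gives
$$|\Gamma'^{-1/2}(\varphi-x')|^2\le|\Gamma^{-1/2}(\varphi-x)|^2+n|\Gamma^{-1/2}(x-x')|^2.\qquad∎$$

**Lemma B2.** *Grant Assumption 1, and let $y$ have density $g_i(\cdot\mid x,\Gamma_0,\sigma_0)$. Then $\mathbb E[u_iu_i^\top]\preceq\Gamma_0^{-1}$ and*
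$$\mathbb E|u_i(y,x)|^4+\mathbb E\sup_{|h|\le1}\|\nabla_xu_i(y,x+h)\|_{sp}^2\le C,$$
*with $C$ depending only on $q$ and $K$. Consequently, the first two derivatives of $x\mapsto g_i^{1/2}$ are uniformly bounded in $L^2(dy)$.*

*Proof.* Put $\xi=\varphi-x$. Differentiating under the integral gives
$$u_i=\Gamma_0^{-1}\mathbb E[\xi\mid y],\qquad\nabla_xu_i=\Gamma_0^{-1}\operatorname{Cov}(\xi\mid y)\,\Gamma_0^{-1}-\Gamma_0^{-1}.$$
The bounds on $u_i$ follow from Jensen's inequality.

Moving $x$ to $x+h$ tilts the conditional law of $\xi$ by $e^{h^\top\Gamma_0^{-1}\xi}$. For $|h|\le1$, the tilted covariance has norm at most
$$\frac{\mathbb E[|\xi|^2e^{K|\xi|}\mid y]}{\mathbb E[e^{-K|\xi|}\mid y]}\le\mathbb E[|\xi|^2e^{K|\xi|}\mid y]\ \mathbb E[e^{K|\xi|}\mid y].$$
By the Cauchy–Schwarz and Jensen inequalities, the second moment of the right side is bounded by moments of $\mathcal N(0,\Gamma_0)$. The last assertion follows from
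$$\nabla g_i^{1/2}=\tfrac12g_i^{1/2}u_i,\qquad\nabla^2g_i^{1/2}=g_i^{1/2}\big(\tfrac12\nabla u_i+\tfrac14u_iu_i^\top\big).\qquad∎$$
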